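# The minimal network width for the Deep Ritz method applied to the Stokes problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how narrow a feedforward network may be if the *Deep Ritz* method for the Stokes equations is to converge with growing depth. For monotone activation functions such as ELU, tanh or $\max(x^3,0)$, we determine the minimal width in every dimension $d\ge2$. It is 4 for $d=2$, 5 for $d=3$, and $d+1$ for $d\ge4$. Below this width, the $H^1$-error is bounded away from zero for an open and dense set of right hand sides, whatever the depth, the penalty parameters and the training. In three dimensions the energy space is a borderline case for the usual topological arguments. We settle it by a parity count that needs only control of surface areas.

## 1. Introduction

The *Deep Ritz* method of E and Yu [1] minimizes an energy over a set of neural networks. Minakowski and Richter [2] apply it to the Stokes equations by penalizing the divergence and the boundary values. Their a priori estimate, like that of [3], takes the approximation error of the network set as an input. Their Stokes computation uses a single vector-valued network that is deeper than it is wide, with 20 layers of 10 neurons.

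This raises the question from which width on depth alone can drive the error to zero. We show that the answer is

$$
H_*(d)=\begin{cases}d+2,& d=2,3,\\ d+1,& d\ge 4.\end{cases}
$$

The second additional neuron is thus needed precisely in the two physical dimensions.

**Deep and narrow networks.** Minimal widths have mainly been studied in other norms. Consider maps from $\mathbb R^d$ to $\mathbb R^d$.

- In $L^p$ the minimal width is $d$ for ReLU-like activations [4, 5].
- In the uniform norm, width $2d$ suffices for ReLU [6]; see [7] for other activations. Hwang [8] shows that width 4 is necessary for $d=2$. Chu and Weinkove [9] derive lower bounds from immersions of projective spaces.
- In $W^{1,\infty}$, Hwang [10] approximates diffeomorphisms by narrow networks and finds the optimal width in a number of cases, for instance $2d$ for $d=8$.

In the energy space $H^1$, these results leave the range from $d$ to $2d$ open. Convergence in $L^p$ does not control the energy, and for $d\ge2$ the energy does not control the uniform norm.

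**Sobolev maps and topology.** A network of width $H$ is essentially a projection of an embedding into $\mathbb R^H$. Hencl and Malý [11] control Sobolev homeomorphisms of $\mathbb R^H$ through linking numbers on slices. For $H\ge4$ this requires an exponent $p>\lfloor H/2\rfloor$, and there are counterexamples for $p<\lfloor H/2\rfloor$ [12]. Goldstein and Hajłasz [13] describe the difficulty of the remaining case $p=\lfloor H/2\rfloor$. The Stokes problem leads exactly to this case, with $p=2$ and $H\in\{4,5\}$. We find that the two widths behave in opposite ways.

Our lower bound uses a two-to-one map as its target, an idea known from the uniform norm [8, 9]. The new ingredient is a degree in the product space that counts height-ordered pairs of preimages. It survives $H^1$-convergence in three dimensions, as the ordinary degree is known to do [14]. The upper bound combines Bethuel's good and bad cubes [15] with Whitney's generic projections. Self-crossings are avoided by the finger moves of geometric topology, which cost arbitrarily little energy on two-dimensional faces.

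**Outline of the article.** Section 2 states the result and relates narrow networks to diffeomorphisms. Section 3 proves the lower bound, and Section 4 proves convergence at the minimal width. Section 5 concludes.

## 2. Deep Ritz approximation with narrow networks

### 2.1. Energy and network architecture

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. For $\mathbf f\in L^2(\Omega)^d$ let $\mathbf v\in H_0^1(\Omega)^d$ be the velocity that solves

$$
-\Delta\mathbf v+\nabla p=\mathbf f,\qquad \operatorname{div}\mathbf v=0\quad\text{in }\Omega .
$$

It is the unique minimizer of $E(w)=\frac12\|\nabla w\|^2-(\mathbf f,w)$ among the divergence free fields in $H^1_0(\Omega)^d$. As in [2], the networks minimize

$$
E_{\lambda,\alpha}(w)=E(w)+\frac\alpha2\|\operatorname{div}w\|^2+\frac\lambda2\|w\|^2_{L^2(\partial\Omega)} .
$$

We write $V^{d,c}_{H,L}$ for the set of maps

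$$
A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1:\mathbb R^d\to\mathbb R^c
$$

with affine $A_l$ and $L\ge1$ hidden layers of width $H$. We set $V_H^{d,c}=\bigcup_LV^{d,c}_{H,L}$. Padding with zeros shows that this set grows with $H$. The activation acts componentwise and is assumed to satisfy:

**(A)** $\sigma\in C^1(\mathbb R)$ is nondecreasing, and it is smooth near some point $t_0$ with $\sigma'(t_0)\sigma''(t_0)\ne0$.

This covers ELU and $\max(x^3,0)$, which are used in [2], as well as tanh, the logistic function and softplus.

**Theorem 1 (Minimal width).**

*(a) Let $H\ge H_*(d)$. Then $V_H^{d,d}$ is dense in $H^1(\Omega)^d$. For every $\mathbf f$ and all $\lambda_n,\alpha_n\to\infty$ there are depths $L_n$ such that every sequence $\mathbf v_n\in V^{d,d}_{H,L_n}$ with*

$$
E_{\lambda_n,\alpha_n}(\mathbf v_n)-\inf_{V^{d,d}_{H,L_n}}E_{\lambda_n,\alpha_n}\to0
$$

*converges to $\mathbf v$ in $H^1(\Omega)^d$.*

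*(b) Let $H<H_*(d)$. Then, for all $\mathbf f$ in an open and dense subset of $L^2(\Omega)^d$,*

$$
\inf_{w\in V_H^{d,d}}\|\mathbf v-w\|_{H^1(\Omega)}>0 .
$$

### 2.2. Networks and diffeomorphisms

The two lemmas of this subsection are known in substance [8, 10]. We prove them under assumption (A).

**Lemma 2 (Networks are limits of projected embeddings).** *Let $H\ge d$. Every $w\in V_H^{d,d}$ is a $C^1_{\rm loc}$-limit of the first $d$ components of smooth injective immersions $\mathbb R^d\to\mathbb R^H$.*

*Proof.* Mollify $\sigma$ and add $\varepsilon t$. This gives smooth diffeomorphisms of $\mathbb R$ that converge to $\sigma$ in $C^1_{\rm loc}$. Perturb all weight matrices to full rank, and complete $A_{L+1}$ to an invertible affine map of $\mathbb R^H$. ∎

Let $\mathcal D$ be the set of finite compositions of invertible affine maps of $\mathbb R^H$ and maps $\mathrm{id}+\psi$, where $\psi$ is smooth and $\operatorname{Lip}\psi<1$. Splitting into small steps shows that $\mathcal D$ contains the following maps and their inverses:

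- end points of compactly supported smooth isotopies of the identity;
- shears $y\mapsto y+\beta(y)e$, where $\beta$ is smooth, Lipschitz and constant in the direction $e$.

**Lemma 3 (Approximation of diffeomorphisms).** *Let $H\ge2$. Every $\Phi\in\mathcal D$ is a $C^1_{\rm loc}$-limit of networks in $V_H^{H,H}$.*

*Proof.* We use a Lie bracket argument from control theory; compare [16]. The $C^1_{\rm loc}$-closure $\mathcal C$ of $V^{H,H}_H$ is closed under composition. By (A), with some $\kappa\neq0$,

$$
s_\varepsilon(t):=\frac{\sigma(t_0+\varepsilon t)-\sigma(t_0)}{\varepsilon\sigma'(t_0)}=t+\kappa\varepsilon t^2+O(\varepsilon^2)\quad\text{in }C^1_{\rm loc}.
$$

Using a separate $\varepsilon$ in each component, we see that $\mathcal C$ contains all affine maps and the maps $(s_\varepsilon(y_1),y_2,\dots,y_H)$.

Let $\mathfrak g$ be the set of smooth vector fields $X$ for which there are $\Theta_t\in\mathcal C$ with $\Theta_t=\mathrm{id}+tX+o(t)$ in $C^1_{\rm loc}$, as $t\to0$ from both sides. Composition shows that $\mathfrak g$ is a vector space. It contains $y_1^2\partial_1$ and every smooth $C^1_{\rm loc}$-limit of its elements. It is also invariant under pull-back by smooth diffeomorphisms $\Phi$ with $\Phi^{\pm1}\in\mathcal C$.

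If $X\in\mathfrak g$ is complete, then $(\Theta_{t/N})^N$ converges in $C^1_{\rm loc}$ to the flow of $X$ at time $t$. This is the convergence theorem for consistent one-step methods, applied to $y'=X(y)$ together with its variational equation. Hence the flow lies in $\mathcal C$. Differentiating pull-backs along it gives $[X,\mathfrak g]\subset\mathfrak g$.

Suppose that $y_1^k\partial_1\in\mathfrak g$ for some $k\ge2$. By linear invariance, $\mathfrak g$ contains $(a\cdot y)^kb$ whenever $a\cdot b=1$. These fields and their translates span all polynomial fields of degree at most $k$. The fields $y_1^2\partial_2$ and $y_1y_2\partial_2$ are complete, and

$$
[y_1^2\partial_2,\;y_1^{k-1}y_2\partial_1]-2\,[y_1y_2\partial_2,\;y_1^k\partial_1]=y_1^{k+1}\partial_1 .
$$

By induction $\mathfrak g$ contains all polynomial fields, and therefore all smooth fields.

Finally, $\mathrm{id}+\psi$ is the time-one map of the smooth, globally Lipschitz fields $X_t=\psi\circ(\mathrm{id}+t\psi)^{-1}$. By the same convergence theorem, it is a $C^1_{\rm loc}$-limit of compositions of flows of the frozen fields $X_{j/N}$. ∎

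We will use a logarithmic cut-off twice. Let $\eta:\mathbb R\to[0,1]$ be smooth, with $\eta=0$ on $(-\infty,1]$ and $\eta=1$ on $[2,\infty)$. For $0<r<\frac12$ put $\chi_r(x)=\eta(\log|x|/\log r)$. Then $\chi_r=1$ for $|x|\le r^2$ and $\chi_r=0$ for $|x|\ge r$. Since $|\nabla^k\chi_r|\le C|x|^{-k}/|\log r|$, in every dimension at least two we have

$$
\|\chi_r\|_{L^2}+\sum_{k=1}^3\big\||x|^{k-1}\nabla^k\chi_r\big\|_{L^2}\to0\qquad(r\to0).\tag{1}
$$

## 3. Lower bound for the width

### 3.1. A parity obstruction

Write points of $\mathbb R^d$ as $(\zeta,s)\in\mathbb C\times\mathbb R^{d-2}$. We consider the double covering

$$
m(\zeta,s)=(\zeta^2,s)\quad\text{on}\quad T=\{\tfrac12<|\zeta|<2\}\times(-2,2)^{d-2}.
$$

One additional continuous coordinate cannot separate the two sheets of $m$, because they are exchanged along a loop. The following lemma shows that this obstruction is stable in $W^{1,d-1}$. For $d=3$ this is the energy space.

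**Lemma 4 (Parity obstruction).** *Let $d\ge2$. There is no sequence of smooth injective maps $(w_n,h_n):T\to\mathbb R^d\times\mathbb R$ with $w_n\to m$ in $W^{1,d-1}(T)^d$.*

*Proof.* Assume that such a sequence exists.

*Step 1: six boxes.* Use the coordinates $\zeta=(1+\rho/10)e^{2\pi i\theta/24}$ with $\theta\in\mathbb R/24\mathbb Z$. The map $m$ identifies $(\theta,\rho)$ with $(\theta+12,\rho)$.

For $j\in\mathbb Z/6\mathbb Z$ let $P_j=(4j,4\bar j)$, where $\bar j\in\{0,1,2\}$ is the residue of $j$ modulo 3. Let $e_j$ be the coordinate line through $P_j$ on which $\theta$ is constant if $j$ is even, and on which $\rho$ is constant if $j$ is odd. Then $m(e_j)$ and $m(e_{j+3})$ cross at $m(P_j)=m(P_{j+3})$.

Take the coordinate rectangle of $\theta$-width 4 with opposite corners $P_j$ and $P_{j+1}$. Two of its sides lie on $e_j$ and $e_{j+1}$. Move the other two sides outwards by 1 and call the resulting closed rectangle $R_j$. For example,

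$$
R_0=[0,5]\times[-1,4],\qquad R_3=[11,16]\times[0,5].
$$

Let $Z_j=Z_{j+3}$ consist of the four points $m(P_j+(\pm\frac12,\pm\frac12))$, and put $Z=\bigcup_jZ_j$. The construction has three properties.

- **(G1)** The map $m$ is injective on each $R_j$, and $R_i\cap R_j=\emptyset$ unless $i-j\in\{0,\pm1\}$.
- **(G2)** Within the open square of side 2 centred at $P_j$, each of $R_{j-1}$ and $R_j$ is a half square bounded by $e_j$. Neither meets the corresponding square at $P_{j+3}$.
- **(G3)** The curves $m(\partial R_j)$ and $m(\partial R_{j+3})$ cut the plane into four regions: the common rectangle, two L-shaped strips and the exterior. Each of $Z_j$ and $Z_{j+1}$ has exactly one point in each region.

For $d>2$ we replace $R_j$ by $R_j\times[-1,1]^{d-2}$ and place $Z$ in the plane $s=0$.

Let $\Gamma=\bigcup_j\partial R_j$. By Fubini's theorem, we may pass to a subsequence and slightly translate the whole configuration in $(\theta,\rho,s)$ so that $w_n\to m$ in $W^{1,d-1}$ on every $(d-1)$-dimensional face of the six boxes.

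Write $U+U'$ for the closure of the symmetric difference of two sets. Let $\mathcal U$ be the finite family of all sets $R_j$ and $R_j+R_{j+1}$.

*Step 2: counting ordered pairs.* For disjoint $U,U'\in\mathcal U$ consider the bounded open set

$$
D_n=\{(x,y)\in\operatorname{int}U\times\operatorname{int}U':\ h_n(x)>h_n(y)\}\subset\mathbb R^{2d}.
$$

Let $z\notin w_n(\partial U\cup\partial U')$. Then $w_n\times w_n$ does not take the value $(z,z)$ on $\partial D_n$. Indeed, such a boundary point would satisfy $w_n(x)=w_n(y)$ and $h_n(x)=h_n(y)$ with $x\ne y$, contrary to injectivity. Hence the Brouwer degree

$$
\ell_n(U,U';z)=\deg\big(w_n\times w_n,\,D_n,\,(z,z)\big)\bmod 2
$$

is defined, and it is locally constant in $z\notin w_n(\partial U\cup\partial U')$. If $z$ is also a regular value of $w_n$, then

$$
\ell_n(U,U';z)=\#\{(x,y)\in U\times U':\ w_n(x)=w_n(y)=z,\ h_n(x)>h_n(y)\}\bmod2.\tag{2}
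$$

*Step 3: a generic shift.* Whenever $U,U'\in\mathcal U$ are disjoint and $z,z'\in Z$ lie in the same component of $\mathbb R^d\setminus m(\partial U\cup\partial U')$, fix a polygonal path $\gamma$ from $z$ to $z'$ in that component. This gives finitely many paths. Choose $r>0$ such that each path has distance more than $2r$ from its set $m(\partial U\cup\partial U')$, and such that $\operatorname{dist}(Z,m(\Gamma))>2r$.

With tangential gradients, put

$$
B_n=\{x\in\Gamma:\ |w_n(x)-m(x)|>r\},\qquad \varepsilon_n=\int_{B_n}\big(|\nabla w_n|+|\nabla m|\big)^{d-1}.
$$

The surface measure of $B_n$ tends to zero. The integrands converge in $L^1(\Gamma)$, so they are uniformly integrable. Therefore $\varepsilon_n\to0$.

We exclude two kinds of shifts $a\in\mathbb R^d$ with $|a|<r$.

First, suppose that a path $\gamma+a$ meets its set $w_n(\partial U\cup\partial U')$. Then $a=w_n(x)-\gamma(t)$ for some $t$ and some $x\in B_n$. By the area formula, these shifts have measure at most $\operatorname{length}(\gamma)\,\varepsilon_n$.

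Second, suppose that $z+a=m(x)+t(w_n(x)-m(x))$ for some $z\in Z$, $x\in\Gamma$ and $t\in[0,1]$. Again $x\in B_n$. For fixed $z$ and $x$, the possible values of $t$ lie in an interval of length at most $2r/|w_n(x)-m(x)|$. The Jacobian with respect to $(x,t)$ is at most $|w_n-m|\,(|\nabla w_n|+|\nabla m|)^{d-1}$. So for each $z$ these shifts have measure at most $2r\varepsilon_n$.

For large $n$ we can thus fix a shift $a$ of neither kind. By Sard's theorem we may also assume that all points of $Z+a$ are regular values of $w_n$. They do not lie in $w_n(\Gamma)$. For $z\in Z$ set $\ell(U,U';z)=\ell_n(U,U';z+a)$. Then:

- **(L1)** $\ell$ is additive with respect to $+$ in each of its two sets, whenever all terms are defined. This follows from (2).
- **(L2)** $\ell(U,U';z)=\ell(U,U';z')$ if $z$ and $z'$ lie in the same component of $\mathbb R^d\setminus m(\partial U\cup\partial U')$. Indeed, $\ell_n$ is constant along $\gamma+a$.
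- **(L3)** $\ell(R_0,R_3;z)+\ell(R_3,R_0;z)=1_{m(R_0)}(z)\,1_{m(R_3)}(z)$.

To see (L3), note that by (2) and injectivity its left side is the product of the numbers of $w_n$-preimages of $z+a$ in $R_0$ and in $R_3$, modulo 2. The linear homotopy from $m$ to $w_n$ avoids $z+a$ on $\Gamma$. Hence the number of preimages in $R_j$ has the parity of $\deg(m,R_j,z+a)$, which is $1_{m(R_j)}(z)$.

*Step 4: going around the torus.* All sums are now taken modulo 2. By (G3) and (L2),

$$
o_j:=\sum_{z\in Z_j}\ell(R_j,R_{j+3};z)=\sum_{z\in Z_{j+1}}\ell(R_j,R_{j+3};z).
$$

By (G1) and (L1),

$$
o_j+o_{j+1}=\sum_{z\in Z_{j+1}}\ell(R_j+R_{j+1},R_{j+3};z)+\sum_{z\in Z_{j+1}}\ell(R_{j+1},R_{j+3}+R_{j+4};z).
$$

By (G2), the sets $R_j+R_{j+1}$ and $R_{j+3}+R_{j+4}$ have no boundary in the squares at $P_{j+1}$ and $P_{j+4}$. In each of the two sums, the common image of these squares is therefore cut by only one curve, with two points of $Z_{j+1}$ on either side. By (L2) both sums vanish.

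It follows that $o_0=o_1=o_2=o_3$. However, (L3) and (G3) give $o_0+o_3=1$. This is a contradiction. ∎

### 3.2. Application to the Stokes equations

*Proof of Theorem 1(b).* It suffices to treat $H=H_*(d)-1$.

We will need divergence free cut-offs. A smooth divergence free field $u$ on a ball about the origin can be written as $u_i=\sum_j\partial_j\psi_{ij}$, or $u=\operatorname{Div}\psi$ for short, with the antisymmetric potential

$$
\psi_{ij}(x)=\int_0^1t^{d-2}\big(u_i(tx)x_j-u_j(tx)x_i\big)\,dt.\tag{3}
$$

For every smooth function $\chi$, the field $\operatorname{Div}(\chi\psi)$ is divergence free as well.

*Step 1: one field that cannot be approximated.* Consider the divergence free fields

$$
u=\bar\zeta^2\ \ (d=2),\qquad u=(\bar\zeta^2-\varepsilon\zeta,\ 2\varepsilon s)\ \ (d=3),\qquad u=Ax\ \ (d\ge4),
$$

where $\varepsilon>0$ is small and $A$ is invertible with trace zero. Let $\hat u=\operatorname{Div}(\chi\psi)$, where $\chi\in C_c^\infty(\mathbb R^d)$ equals 1 for $|x|\le5$. We claim that $\hat u$ is not an $H^1$-limit of networks in $V_H^{d,d}$ on any ball containing its support.

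Let $d=3$. For small $\varepsilon$, the map $\varphi(\zeta)=\zeta(1-\varepsilon\bar\zeta/\zeta^2)^{1/2}$ is $C^1$-close to the identity on $\{\frac14\le|\zeta|\le4\}$. It is therefore a diffeomorphism onto a set containing $\{\frac12\le|\zeta|\le2\}$. Since $\bar\varphi^2=\bar\zeta^2-\varepsilon\zeta$,

$$
\hat u(\varphi^{-1}(\zeta),s)=(\bar\zeta^2,\,2\varepsilon s)\quad\text{on }T.
$$

This is $m$ followed by an invertible linear map. By Lemma 2, an approximation with width 4 would yield a sequence that Lemma 4 excludes. For $d=2$ and width 3, the same argument applies with $\varphi=\mathrm{id}$.

Let $d\ge4$, so that $H=d$. By Lemma 2, the Jacobian determinant of a network does not change sign. This property passes to $H^1$-limits, since a subsequence of the gradients converges almost everywhere. But $\det\nabla\hat u$ is nonzero at the origin and has integral zero. This proves the claim.

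The network set is invariant under affine maps of input and output. So a field also fails to be approximable if, on some ball, it equals a translated and dilated copy of $b+t\hat u$, with $b\in\mathbb R^d$ and $t\ne0$, and the ball contains the support of that copy of $\hat u$.

*Step 2: generic right hand sides.* The set of $\mathbf f$ for which the infimum in (b) is positive is open, because $\mathbf f\mapsto\mathbf v$ is continuous.

To show that it is dense, we may start from a smooth $\mathbf f$. Then $\mathbf v$ is smooth near an interior point, say the origin. Let $\psi$ be the potential (3) of $\mathbf v-\mathbf v(0)$. It satisfies $\psi=O(|x|^2)$ and $\nabla\psi=O(|x|)$. Hence (1) gives $\operatorname{Div}(\chi_r\psi)\to0$ in $H^2$ as $r\to0$. Put

$$
w=-\operatorname{Div}(\chi_r\psi)+t\,\hat u(\cdot/\delta),
$$

where $\delta$ is so small that the last term is supported in $\{|x|<r^2\}$. Choosing first $r$, then $\delta$, and then $t>0$, we can make $\|w\|_{H^2}$ arbitrarily small.

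The field $\mathbf v+w$ is the Stokes velocity for $\mathbf f-\Delta w$. It equals $\mathbf v(0)+t\hat u(\cdot/\delta)$ for $|x|<r^2$, so by Step 1 it cannot be approximated. ∎

**Remark 5.** For $d=2$, even $L^2$-convergence fails for sequences that are bounded in $H^1$. The one-dimensional inequality $\|e\|_{L^\infty}^2\le C\|e\|_{L^2}\|e\|_{H^1}$ and Fubini's theorem give a subsequence that converges uniformly on a translate of $\Gamma$. The sets $B_n$ in Lemma 4 are then eventually empty, and the rest of the proof is unchanged.

## 4. Convergence at the minimal width

In Sections 4.1 and 4.2 we assume $H\ge\max\{d+1,5\}$. We write $\iota(x)=(x,0)$ for the inclusion of $\mathbb R^d$ in $\mathbb R^H$, and $Q=[0,1]^d$. Our aim is to show that the maps $\Phi\circ\iota$ with $\Phi\in\mathcal D$ are dense in $H^1(Q)^H$.

### 4.1. Deformations on a mesh

Fix a uniform cubical mesh of $Q$. The word *face* refers to its closed cells of any dimension. For a union $K$ of faces let

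$$
\|F\|_K^2=\sum_{\tau\subset K}\|F\|^2_{H^1(\tau)},
$$

where the sum runs over all faces of positive dimension. Let $\mathcal S(K)$ be the set of Lipschitz maps $K\to\mathbb R^H$ that are $\|\cdot\|_K$-limits of maps $\Phi\circ\iota$ with $\Phi\in\mathcal D$.

Elements of $\mathcal D$ have bounded continuous derivatives, so composition with them is continuous in $\|\cdot\|_K$. Thus $\Phi\circ F\in\mathcal S(K)$ whenever $\Phi\in\mathcal D$ and $F\in\mathcal S(K)$.

**Lemma 6 (Lipschitz deformations).** *Let $F\in\mathcal S(K)$, and let $g:K\to\mathbb R^H$ be Lipschitz. If $F+tg$ is a bi-Lipschitz embedding of $K$ for every $0\le t<1$, then $F+g\in\mathcal S(K)$.*

*Proof.* First let $\psi:\mathbb R^H\to\mathbb R^H$ satisfy $\operatorname{Lip}\psi\le\frac12$, and let $F'\in\mathcal S(K)$. For mollifications $\psi_n$ of $\psi$, the maps $\psi_n\circ F'$ converge uniformly to $\psi\circ F'$ and have bounded Lipschitz constants. So they converge weakly with respect to $\|\cdot\|_K$. By Mazur's lemma, suitable convex combinations converge strongly. Convex combinations of the $\psi_n$ are smooth with Lipschitz constant at most $\frac12$. Hence

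$$
F'+\psi\circ F'\in\mathcal S(K).\tag{4}
$$

Now fix $t_1<1$. The lower Lipschitz constant of $F_t=F+tg$ is continuous in $t$, so it is at least some $\mu>0$ on $[0,t_1]$. If $\delta\operatorname{Lip}g\le\mu/2$, then $\delta\,g\circ F_t^{-1}$ has Lipschitz constant at most $\frac12$ on $F_t(K)$. By Kirszbraun's theorem it extends to $\mathbb R^H$ with the same constant. Thus (4) leads from $F_t$ to $F_{t+\delta}$, and finitely many steps give $F_{t_1}\in\mathcal S(K)$. Finally let $t_1\to1$. ∎

Let $G$ be a union of $d$-dimensional faces. Denote by $K_j$ the union of $G$ and all faces of dimension at most $j$. The next lemma is where width five is used.

**Lemma 7 (Moving the two-dimensional faces).** *Let $F:\mathbb R^d\to\mathbb R^H$ and $g:\mathbb R^d\to\mathbb R$ be smooth, and let $C\subset K_2\setminus G$ be compact. Assume that*

- *$F|_{K_2}$ is bi-Lipschitz and belongs to $\mathcal S(K_2)$,*
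- *$g=0$ on $K_2\setminus C$,*
- *$\operatorname{dist}(F(C),F(G))>2\max_{K_2}|g|$.*

*Then, for almost every $\xi\in\mathbb R^H$ with $|\xi|\le2$ and every $\varepsilon>0$, there is a smooth function $\chi$ with $0\le\chi\le1$ and $\|(1-\chi)g\|_{K_2}<\varepsilon$ such that $F+\chi g\xi$ is bi-Lipschitz on $K_2$ and belongs to $\mathcal S(K_2)$.*

*Proof.* Let $Y$ be the union of all faces of dimension at most two. Write $V_\tau$ for the direction space of a face $\tau$. We impose two conditions on $\xi$, for all faces $\tau,\tau'\subset Y$.

(i) $\xi$ does not lie in the cone $\{DF(x)\vartheta:\ x\in\tau\cap\tau',\ \vartheta\in V_\tau+V_{\tau'}\}$.

(ii) $\xi$ is a regular value of $(x,y,s)\mapsto s(F(x)-F(y))$, where $x$ and $y$ range over the relative interiors of $\tau$ and $\tau'$, and $s\in\mathbb R$.

The cone in (i) is a null set, since

$$
\dim(\tau\cap\tau')+\dim(V_\tau+V_{\tau'})\le4<H.
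$$

Condition (ii) holds for almost every $\xi$ by Sard's theorem.

Condition (i) has the following consequence.

$(*)$ Let $x_n\ne y_n$ in $Y$ converge to $x$ and $y$, and let $(F(x_n)-F(y_n))/|x_n-y_n|$ converge to a multiple of $\xi$. Then $x\ne y$ and $F(x)-F(y)\in\mathbb R\xi$.

Indeed, the limit is nonzero because $F$ is bi-Lipschitz. If $x=y$, it would lie in one of the cones in (i).

By $(*)$, the set

$$
\Pi=\{(x,y)\in Y\times Y:\ x\ne y,\ F(x)-F(y)\in\mathbb R\xi\}
$$

is compact. The domains in (ii) have dimension at most five. So $\Pi$ is empty if $H>5$. If $H=5$, it consists of isolated pairs of interior points of two-dimensional faces. In both cases $\Pi$ is finite.

Put $\chi=\prod_q\big(1-\chi_r(\cdot-q)\big)$, where $q$ runs through the points that occur in $\Pi$. Points $q\in G$ do not contribute to $(1-\chi)g$ on $K_2$ when $r$ is small. Near each of the other points, $K_2$ is a piece of a plane. Hence (1) gives $\|(1-\chi)g\|_{K_2}<\varepsilon$ for small $r$.

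We claim that $F_t=F+t\chi g\xi$ is bi-Lipschitz on $K_2$ for each $0\le t\le1$. Otherwise there are $x_n\ne y_n$ in $K_2$, converging to $x$ and $y$, with

$$
|F_t(x_n)-F_t(y_n)|/|x_n-y_n|\to0.\tag{5}
$$

In particular $F_t(x)=F_t(y)$. After passing to a subsequence there are two cases.

If one of the sequences lies in $G$, say $x_n\in G$, then $F_t(y)=F(x)\in F(G)$. The distance assumption gives $y\notin C$. So $g$ vanishes on neighbourhoods of $x$ and $y$ in $K_2$.

Otherwise both sequences lie in $Y$. By (5), a subsequence of the difference quotients of $F$ converges to a multiple of $\xi$. Then $(*)$ gives $(x,y)\in\Pi$, so $\chi$ vanishes near $x$ and $y$.

In both cases $F_t=F$ near $x$ and $y$ in $K_2$, and (5) contradicts the bi-Lipschitz property of $F$. This proves the claim, and Lemma 6 completes the proof. ∎

### 4.2. Density of embeddings

**Lemma 8 (Density in the energy space).** *For $H\ge\max\{d+1,5\}$, the set $\{\Phi\circ\iota:\Phi\in\mathcal D\}$ is dense in $H^1(Q)^H$.*

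*Proof.* It suffices to approximate a polynomial map $u:\mathbb R^d\to\mathbb R^H$.

*Step 1: good cubes.* Let $O$ be the set of interior points $x$ of $Q$ at which $Du(x)$ is injective and $u(y)\ne u(x)$ for all $y\in Q\setminus\{x\}$. By local injectivity and compactness, $O$ is open.

After an arbitrarily small perturbation of $u$, the set $O$ has full measure in $Q$. To see this, let $u'$ denote the first $d$ components of $u$. Adding a small multiple of $x$ to $u'$, we achieve $\det Du'\ne0$ almost everywhere. Preimages of null sets under $u'$ are then null. By Sard's theorem, $u'(x)$ is a regular value for almost every $x$, and its fibre in $Q$ is finite. For such an $x$ and almost every $b\in\mathbb R^d$, adding $b\cdot x$ to the last component of $u$ separates $x$ from the other points of this fibre. By Fubini's theorem, almost every $b$ works for almost every $x$.

Fix this $u$, a bound $M\ge1$ for $|\nabla u|^2$ on $Q$, and $0<\varepsilon<\frac12$. Choose finitely many disjoint closed cubes $Q_i\subset O$ with rational vertices whose union $G$ satisfies $|Q\setminus G|<\varepsilon$. Choose a mesh in which $G$ is a union of faces.

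The cubes have disjoint neighbourhoods in $O$ that are smooth closed balls, and $u$ embeds their union. We use the disc theorem [17, Chapter 8, Section 3] in the following form: two smooth embeddings of a finite disjoint union of closed $d$-balls into $\mathbb R^H$, $H>d$, differ by a compactly supported ambient isotopy. It provides $\Phi$ with $\Phi^{\pm1}\in\mathcal D$ such that

$$
\tilde u:=\Phi^{-1}\circ u=\iota\quad\text{on an open neighbourhood }N\text{ of }G.
$$

*Step 2: $u\in\mathcal S(K_2)$.* Put

$$
C=K_2\setminus N,\qquad g=\tilde u-\iota,\qquad X=\iota(C)\cup\tilde u(C).
$$

The compact set $X$ is disjoint from $\iota(G)=\tilde u(G)$, because $G\subset O$. It lies in finitely many smooth images of squares.

We first move the good cubes far away while fixing $X$. Let $y_i$ be the centre of $\iota(Q_i)$. The union of the lines through $y_i$ and points of $X$ is a null set, since $3<H$. So there are a direction $e$ and a radius $r>0$ such that the tubes of radius $2r$ about the lines $y_i+\mathbb Re$ miss $X$.

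Shrink each convex set $\iota(Q_i)$ into the ball of radius $r$ about $y_i$. To do so, use the flow of the field $y_i-y$, cut off outside a small neighbourhood of $\iota(Q_i)$. These neighbourhoods can be taken disjoint from each other and from $X$. Then apply a large shear in the direction $e$ that is supported in the tubes and translates these balls. We obtain $\Lambda$ with $\Lambda^{\pm1}\in\mathcal D$ such that

$$
\Lambda=\mathrm{id}\ \text{ on }X,\qquad \operatorname{dist}\big(X,\Lambda(\iota(G))\big)>2H\max_{K_2}|g|.
$$

Start from $F=\Lambda\circ\iota$ and apply Lemma 7 successively to the components $g_1,\dots,g_H$ of $g$. In step $k$, choose $\xi_k$ close to the $k$-th unit vector. Each step fixes the image of $G$ and moves the image of $C$ by at most $2\max_{K_2}|g|$, so the distance assumption holds throughout. We obtain maps

$$
F+\sum_{k=1}^H\chi^{(k)}g_k\,\xi_k\in\mathcal S(K_2)
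$$

that are arbitrarily close to $F+g$ in $\|\cdot\|_{K_2}$. Hence $F+g\in\mathcal S(K_2)$.

On $K_2$ we have $F+g=\Lambda\circ\tilde u$. On $C$ this holds because $\Lambda$ fixes $X$, and on $K_2\cap N$ because $g=0$. Composing with $\Phi\circ\Lambda^{-1}$ gives $u\in\mathcal S(K_2)$.

*Step 3: faces of higher dimension.* We prove the following for $j=2,\dots,d$, with constants $c_j\ge2$ that depend only on $j$. For every $\delta>0$ there is $F\in\mathcal D\circ\iota$ with

$$
\|F-u\|_G<\delta,\qquad \frac1{|\tau|}\int_\tau|\nabla_\tau F|^2<c_jM\quad\text{for all $j$-dimensional faces }\tau.\tag{6}
$$

For $j=2$ this follows from Step 2.

Let $j\ge3$, and let $F$ satisfy (6) for $j-1$. Identify each $j$-dimensional face $\tau\not\subset G$ with $[-1,1]^j$ by a similarity. For $0<s<1$ define on it

$$
\pi_s(x)=\frac{x}{\max\{s,|x|_\infty\}} .
$$

This map fixes $\partial\tau$. Extend it by the identity to the rest of $K_j$.

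For $t<1$, the map $(1-t)\,\mathrm{id}+t\pi_s$ is a homeomorphism of $K_j$ that maps each face onto itself in a bi-Lipschitz way. Since $K_j$ is a finite cubical complex, it is bi-Lipschitz on $K_j$. Lemma 6 gives $\iota\circ\pi_s\in\mathcal S(K_j)$, and therefore $F\circ\pi_s\in\mathcal S(K_j)$.

Integrating over the shells $|x|_\infty=\varrho$ in the normalized coordinates, we find

$$
\int_\tau|\nabla_\tau(F\circ\pi_s)|^2\le s^{j-2}\int_\tau|\nabla_\tau F|^2+C(j)\int_s^1\varrho^{\,j-3}\,d\varrho\int_{\partial\tau}|\nabla_{\partial\tau}F|^2 .
$$

Since $j\ge3$, the first term vanishes as $s\to0$ and the $\varrho$-integral is at most 1. Written in terms of mean values, this estimate does not depend on the mesh size. So for small $s$, the map $F\circ\pi_s$ satisfies the second inequality in (6) on all faces $\tau\not\subset G$, with $c_j=C'(j)c_{j-1}$.

On $G$ we have $F\circ\pi_s=F$. The first inequality is thus preserved, and for small $\delta$ it implies the second one on faces in $G$. Both inequalities are strict, so they also hold for a sufficiently close approximation of $F\circ\pi_s$ from $\mathcal D\circ\iota$. This proves (6).

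For $j=d$ we obtain

$$
\|\nabla(F-u)\|^2_{L^2(Q)}\le\delta^2+2(c_d+1)M\varepsilon,\qquad \|F-u\|_{L^2(G)}<\delta .
$$

Since $|G|\ge\frac12$, the Poincaré inequality bounds $\|F-u\|_{H^1(Q)}$ by these two norms, with a constant that depends only on $d$. As $M$ is independent of $\varepsilon$ and $\delta$, the lemma follows. ∎

### 4.3. Convergence of the Deep Ritz method

*Proof of Theorem 1(a).* By scaling, assume $\Omega\subset Q$. Since $\Omega$ is Lipschitz, restrictions of functions in $C_c^\infty(\mathbb R^d)$ are dense in $H^1(\Omega)$.

For $d\ge3$ we have $H_*(d)=\max\{d+1,5\}$. Density of $V_H^{d,d}$ then follows from Lemmas 8 and 3 by taking the first $d$ components.

For $d=2$ and $u\in C_c^\infty(\mathbb R^2)^2$, the map $(x,y)\mapsto(x,y+u(x))$ of $\mathbb R^4$ is a composition of two shears. So Lemma 3 gives density for $H\ge4$.

Now let $\lambda_n,\alpha_n\to\infty$. Each functional $E_{\lambda_n,\alpha_n}$ is continuous on $H^1(\Omega)^d$ and takes the value $E(\mathbf v)$ at $\mathbf v$. By density we can choose $L_n$ such that its infimum over $V^{d,d}_{H,L_n}$ is at most $E(\mathbf v)+1/n$. A sequence as in the theorem then satisfies

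$$
\limsup_{n\to\infty}E_{\lambda_n,\alpha_n}(\mathbf v_n)\le E(\mathbf v).
$$

By the Friedrichs inequality it is bounded in $H^1(\Omega)^d$, and so the two penalty terms are bounded as well. Every weak accumulation point is therefore divergence free, has zero trace, and has energy at most $E(\mathbf v)$. It must equal $\mathbf v$.

Thus $\mathbf v_n\rightharpoonup\mathbf v$ and $E(\mathbf v_n)\to E(\mathbf v)$. This implies $\|\nabla\mathbf v_n\|\to\|\nabla\mathbf v\|$, so the convergence is strong. ∎

The same results cover networks with further outputs.

**Corollary 9 (Additional outputs).** *Let $c\ge d\ge3$. Then $V_H^{d,c}$ is dense in $H^1(\Omega)^c$ if and only if $H\ge\max\{d+1,\,c,\,5\}$.*

*Proof.* Sufficiency follows from Lemmas 8 and 3. Theorem 1(b), applied to the first $d$ outputs, shows that $H\ge\max\{d+1,5\}$ is necessary. If $H<c$, every network takes its values in an affine hyperplane, and so does every $L^2$-limit of networks. ∎

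In particular, for $d\ge3$ a network can represent the pressure together with the velocity at no extra width.

## 5. Conclusion

We have determined the smallest width at which the *Deep Ritz* method for the Stokes problem can converge for all data as the depth grows. In dimensions $2,3,4,5,\dots$ it is $4,5,5,6,\dots$. Below this width, a generic flow has a positive approximation error that no choice of depth, penalty, quadrature or optimizer removes. The reason for the special role of $d\le3$ is that the Dirichlet energy then controls the area of hypersurfaces.

The results are qualitative. They give neither the depth needed for a prescribed accuracy nor the size of the error below the minimal width, and the convergence statement assumes exact integration of the energy. Residual networks and non-monotone activations are not covered. We also leave open whether, for $d=3$ and width 4, networks of bounded energy can still converge to every flow in $L^2$.

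## References

[1] W. E, B. Yu, The Deep Ritz method: a deep learning-based numerical algorithm for solving variational problems, Commun. Math. Stat. 6 (2018) 1–12.

[2] P. Minakowski, T. Richter, A priori and a posteriori error estimates for the Deep Ritz method applied to the Laplace and Stokes problem, arXiv:2107.11035.

[3] J. Müller, M. Zeinhofer, Error estimates for the Deep Ritz method with boundary penalty, arXiv:2103.01007.

[4] Y. Cai, Achieve the minimum width of neural networks for universal approximation, ICLR 2023, arXiv:2209.11395.

[5] N. Kim, C. Min, S. Park, Minimum width for universal approximation using ReLU networks on compact domain, ICLR 2024, arXiv:2309.10402.

[6] B. Hanin, M. Sellke, Approximating continuous functions by ReLU nets of minimal width, arXiv:1710.11278.

[7] P. Kidger, T. Lyons, Universal approximation with deep narrow networks, COLT 2020, arXiv:1905.08539.

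[8] G. Hwang, Minimum width for deep, narrow MLP: a diffeomorphism approach, arXiv:2308.15873.

[9] B. Chu, B. Weinkove, The minimal width of neural networks and immersions of real projective space, arXiv:2610.20229.

[10] G. Hwang, Optimal minimum width for the universal approximation of continuously differentiable functions by deep narrow MLPs, NeurIPS 2025.

[11] S. Hencl, J. Malý, Jacobians of Sobolev homeomorphisms, Calc. Var. Partial Differential Equations 38 (2010) 233–242.

[12] D. Campbell, S. Hencl, V. Tengvall, Approximation of $W^{1,p}$ Sobolev homeomorphism by diffeomorphisms and the signs of the Jacobian, Adv. Math. 331 (2018) 748–829.

[13] P. Goldstein, P. Hajłasz, Jacobians of $W^{1,p}$ homeomorphisms, case $p=[n/2]$, arXiv:1812.11888.

[14] S. Conti, C. De Lellis, Some remarks on the theory of elasticity for compressible Neohookean materials, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 2 (2003) 521–549.

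[15] F. Bethuel, The approximation problem for Sobolev maps between two manifolds, Acta Math. 167 (1991) 153–206.

[16] C. Cuchiero, M. Larsson, J. Teichmann, Deep neural networks, generic universal interpolation, and controlled ODEs, SIAM J. Math. Data Sci. 2 (2020) 901–919.

[17] M. W. Hirsch, Differential Topology, Graduate Texts in Mathematics 33, Springer, 1976.
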